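# Dynamics of Online Probing under User Choice: Reciprocity or Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platforms that compete for the same users train on self-selected data and overspecialize. Narang, Dean, Ratliff and Fazel showed that distilling from a frozen snapshot of peer models can repair this, and asked when learning still converges if the peers keep adapting. We answer this question for linear models with squared or logistic loss, and for every rule that forms pseudo-labels with a monotone, translation-equivariant aggregator. Such a rule converges in all markets if and only if it is *reciprocal*, meaning that the influence between any two learners is exactly symmetric. Every other rule is *universal*: a suitable user population makes the learners approximately follow any prescribed dynamical system, even with vanishing step sizes. Under squared loss this includes median aggregation and every arbitrarily small asymmetry in the probing weights. Under logistic loss it includes every nontrivial rule, even mutual distillation with equal weights. Non-convergence also occurs in the simplest market. In well-specified Gaussian regression, if a follower probes the market leader with weight above an explicit threshold, the two models almost surely fail to converge from every initialization.

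## 1 Introduction

Competing learners are coupled in two ways. Users choose the platform that serves them best, so each model affects the data that the others receive. Platforms also query one another and train on the answers.

The first coupling has a simple structure. Su and Dean [2] showed that multi-learner streaming gradient descent (MSGD) descends a single potential and converges to its stationary set. Narang et al. [1] showed that the limit can be badly overspecialized, and proposed probing peers as a remedy. Their probing is *offline*: pseudo-labels are collected once, so they only add a fixed term to the potential. Their risk guarantees describe the stationary points of the modified potential.

Deployed peers do not stay frozen. A student that improves takes users from its teacher, the teacher retrains on those who remain, and the student's labels change. Narang et al. [1, Section 7] leave open the problem of characterizing when this *online* probing converges. The answer determines whether an analysis of stationary points describes these markets at all.

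**Our Contributions.** We give the characterization.

1. **Probing a Market Leader Need Not Converge.** We consider Gaussian linear regression with two learners, one of which probes the other. Above an explicit probing weight, the iterates are almost surely bounded and have no limit. This holds for every initialization and every Robbins–Monro step sequence (Theorem 1).

2. **Reciprocity Is Necessary and Sufficient.** A pseudo-label rule converges in every market exactly when its Jacobian with respect to the learners' scores is symmetric (Theorem 2 and Corollary 1). The median and market-leader rules of [1] fail this test when run online, at every positive probing weight.

3. **Every Other Rule Is Universal.** For any non-reciprocal pseudo-label rule among $m$ learners, a market with $m+2n$ features reproduces any given $n$-dimensional flow to any accuracy (Theorem 3). The rule, its weights and the fraction of quality-driven users are fixed in advance. Only the population is chosen.

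## 2 Related Work

**Learning under User Choice.** Specialization under competition was studied by Ginart et al. [4], Dean et al. [3] and Su and Dean [2]. We use the selection model of [1], which is the closest work to ours. Theorem 2, the easy direction of our characterization, adapts the potential argument of [1, 2].

**Distillation among Adapting Models.** Mutual distillation was popularized by Zhang et al. [5]. Afonin and Karimireddy [6] analyze two kernel learners, and Fang et al. [7] prove convergence of gossip distillation to a neighborhood. Wu et al. [8] characterize model collapse through the interaction graph. Wei et al. [9] give a sufficient condition for local stability that is governed by the cycles of this graph. In these works, a learner's real data do not depend on the models. The graph in our Theorem 1 has a single edge, and user choice closes the feedback loop.

**Complex Learning Dynamics.** Gradient play can cycle [10], and multi-agent performative prediction can be chaotic when updates are strong enough [11]. Universality is known for competing species [12], recurrent networks [13] and replicator dynamics in matrix games [14]. Those constructions design the interaction between agents. Here the only non-gradient interaction is given, and it may be arbitrarily close to a gradient. We borrow the strategy of realizing a vector field on the kernel of a linear operator from Poláčik [15]. The rotation in Theorem 1 is related to the non-reciprocal phase transitions of Fruchart et al. [16]. Our escape lemma is a variant of the arguments of Pemantle [17] and Brandière and Duflo [18].

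## 3 Problem Setting

### 3.1 Users and Learners

There are $m\ge2$ learners, whose parameters $\theta_i\in\mathbb R^d$ form the rows of a matrix $\Theta$. On covariate $x$ they have *scores* $u=\Theta x\in\mathbb R^m$ and *predictions* $q_i=\mu(u_i)$. We treat two losses:

- **Squared:** $\ell(u_i,y)=\frac12(u_i-y)^2$, with $y\in\mathbb R$ and $\mu(t)=t$.
- **Logistic:** $\ell(u_i,y)=\log(1+e^{u_i})-yu_i$, with $y\in\{0,1\}$ and $\mu(t)=1/(1+e^{-t})$.

In both cases $\partial\ell/\partial u_i=q_i-y$.

A *market* is a distribution of users $(x,y,\pi)$ with finite fourth moments, where $\pi\in[m]$ is the user's preferred platform. With probability $\tau$ the user is *loyal* and selects $\pi$. Otherwise the user is *quality-driven* and selects $J=\arg\min_i\ell(u_i,y)$, with ties going to the lowest index. We fix $\tau\in(0,1)$ throughout.

A market is *regular* if it has bounded support and a smooth density, and $\pi$ is a function of $x$. For logistic loss, the density is that of $x$ given $y$.

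### 3.2 Online Probing

A *probing rule* is a Lipschitz map $\varphi:\mathbb R^m\to\mathbb R^m$. In round $t$, a fresh user $(x^t,y^t,\pi^t)$ selects a learner $I^t$. Each learner also draws a fresh unlabeled covariate $\tilde x_i^t$ from the market and queries the current models on it. The update is

$$
\theta_i^{t+1}=\theta_i^t-\eta_t\Big[\mathbf 1\{I^t=i\}\big(\mu(\langle\theta_i^t,x^t\rangle)-y^t\big)x^t+\varphi_i(\Theta^t\tilde x_i^t)\,\tilde x_i^t\Big].\tag{1}
$$

The steps are deterministic and positive, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. MSGD is the case $\varphi=0$.

**Definition 1 (Pseudo-label rule).** A pseudo-label rule has the form
$$\varphi_i(u)=p_i\big(q_i-A_i(q)\big),\qquad p_i\ge0,$$
where $A_i:\mathbb R^m\to\mathbb R$ is nondecreasing in each coordinate, $A_i(0)=0$, and $A_i(q+t\mathbf 1)=A_i(q)+t$.

Thus learner $i$ takes a gradient step of weight $p_i$ on its usual loss with the label $A_i(q)$. The aggregator may be a single peer, a median, a quantile or a trimmed mean. Weighted means give the *averaging rules* $\varphi_i=\sum_jp_{ij}(q_i-q_j)$ with $p_{ij}\ge0$. For squared loss and medians, (1) is the online version of the algorithm of [1] without its optional ridge term.

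### 3.3 Drift and Stationarity

Let $e_1,\dots,e_m$ be the standard basis. The mean update direction is the *drift*

$$
F(\Theta)=-\mathbb E\Big[\big(\tau(q_\pi-y)e_\pi+(1-\tau)(q_J-y)e_J+\varphi(u)\big)x^\top\Big].\tag{2}
$$

We call $\Theta$ *stationary* if $\inf\|F\|=0$ on every neighborhood of $\Theta$. Where ties have probability zero, $F$ is continuous and this simply means $F(\Theta)=0$.

## 4 The Failure of Probing a Market Leader

Let $m=2$, $d\ge2$, $x\sim N(0,I_d)$ and $y=\langle\theta^\star,x\rangle+\xi$, with independent noise $\xi\sim N(0,1)$. Preferences are independent of $(x,y)$, with $\Pr[\pi=i]=\alpha_i>0$. Learner 1 probes learner 2, which runs plain MSGD:
$$\varphi_1(u)=p(u_1-u_2),\qquad\varphi_2=0.$$
Define
$$k=\frac{1-\tau}{\pi},\qquad\gamma=\frac{\tau(\alpha_2-\alpha_1)}2,\qquad h_0=\gamma-k\arctan(2k),$$
where $\pi$ in the definition of $k$ is the numerical constant. The condition $h_0>0$ says that learner 2 has a sufficient lead in loyal users.

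**Theorem 1.** *Suppose $h_0>0$ and $p\ge h_0+1/(4h_0)$.*

1. *There is $c_0>0$ such that, for every initialization and step sequence, almost surely the iterates of (1) are bounded, have no limit, and are at distance at least $c_0$ from the stationary set infinitely often.*
2. *The flow $\dot\Theta=F(\Theta)$ has a nonconstant periodic orbit on which both learners stay at fixed distances from $\theta^\star$, with $\sum_i\|\theta_i-\theta^\star\|^2\le4k^2/(h_0p)$. In contrast, every stationary point with $\theta_1\ne\theta_2$ has $\|\theta_2-\theta^\star\|>k$.*

For example, if $\tau=0.7$ and $\alpha_2=0.9$, the theorem applies to all $p\ge1.22$.

The mechanism is a pursuit. Each learner attracts the users whose noise falls on its side, so user choice pushes the models apart. Probing pulls the follower toward the leader, while nothing pulls the leader back. These forces can balance only when both models lie on a line through $\theta^\star$. Above the threshold that alignment is unstable, and the leader slips sideways.

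Part 2 shows that stationary points can also misrepresent performance. The excess risk on the periodic orbit tends to zero as $p$ grows. At stationary points with distinct models, it stays bounded away from zero.

## 5 When Does Online Probing Converge?

### 5.1 Reciprocal Rules Converge

**Definition 2 (Reciprocity).** A rule is *reciprocal* if $\partial\varphi_i/\partial u_j=\partial\varphi_j/\partial u_i$ almost everywhere for all $i,j$. Equivalently, $\varphi=\nabla\Psi$ for some function $\Psi$.

**Theorem 2.** *Let $\varphi$ be reciprocal. In every market, almost surely on the event that they are bounded, the iterates of (1) converge to the stationary set.*

### 5.2 Every Other Rule Is Universal

We say that a vector field *points into* a compact set $K$ if $K=\{G_1\le0,\dots,G_l\le0\}$ for smooth functions $G_j$, and each $G_j$ has strictly negative derivative along the field on $K\cap\{G_j=0\}$.

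**Definition 3 (Universality).** A rule is *universal* if the following holds for every $n\ge1$, every $\varepsilon>0$, and every Lipschitz vector field $V$ on $\mathbb R^n$ with $\langle V(z),z\rangle<0$ on the unit sphere. There are a regular market with $d=m+2n$, a compact convex set $K\subset\mathbb R^{m\times d}$ with nonempty interior, a linear map $\Phi$ taking $K$ onto the closed unit ball, and a speed $\rho>0$, such that

1. $F$ is continuous near $K$ and points into $K$;
2. $\|\rho^{-1}\Phi F(\Theta)-V(\Phi\Theta)\|<\varepsilon$ for all $\Theta\in K$.

**Theorem 3.** *For either loss, every $m\ge2$ and every $\tau\in(0,1)$, every pseudo-label rule that is not reciprocal is universal.*

The simulation carries over to the stochastic iterates, simultaneously on all time windows. Write $V_T$ for the time-$T$ flow of $V$.

**Proposition 1.** *Fix a universal rule, a field $V$ as above, and $H,\delta>0$. For a market from Definition 3 with $\varepsilon$ small enough, there is a constant $C$ with the following property. For every $\Theta^0\in K$, with probability at least $1-C\sum_t\eta_t^2$, the iterates are bounded and*
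$$\|\Phi\Theta^{t'}-V_T(\Phi\Theta^t)\|\le\delta\quad\text{for all }t\le t'\text{ with }T:=\rho\sum_{s=t}^{t'-1}\eta_s\le H.$$

Two linear regressions with six features can therefore oscillate forever. With eight features they can trace trajectories of the Lorenz system.

The proof of Theorem 3 builds a recurrent neural network out of users. Users with a clear favorite supply linear damping, and nearly indifferent users supply nonlinear feedback. This feedback is always a gradient: it pushes the parameters along the same direction that it senses. The main step (Lemma 6) tunes the market so that one mode is neutrally stable. Any failure of reciprocity then separates the left and right null vectors of that mode, so it can be sensed and pushed independently.

### 5.3 Classification of Probing Rules

Call a rule *safe* if the conclusion of Theorem 2 holds in every regular market, for every initialization and step sequence.

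**Corollary 1.** *A pseudo-label rule is safe if and only if it is reciprocal, and it is universal otherwise. In particular:*

| Loss | Rule | Safe exactly when |
|---|---|---|
| Squared | Averaging | $p_{ij}=p_{ji}$ for all $i,j$ |
| Squared | Only one learner probes | $\varphi=0$ |
| Squared | Median of all $m\ge3$ learners | $\varphi=0$ |
| Logistic | Any pseudo-label rule | $\varphi=0$ |

Equal weights do not suffice for logistic loss, because the influence of learner $j$ is scaled by $q_j(1-q_j)$, which depends on its confidence. There is a simple repair outside Definition 1. Matching logits with symmetric weights, $\varphi_i=\sum_jp_{ij}(u_i-u_j)$, is reciprocal and hence safe by Theorem 2.

## 6 Discussion

The convergence of learning under user choice survives online probing only under exact reciprocity. This is a joint property of the platforms. A platform that probes alone cannot obtain it by lowering its probing weight or by choosing a more robust aggregator.

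**Worst-Case and Natural Markets.** The markets in Theorem 3 are engineered. The simulated motion is small and slow, and the statement concerns initializations in $K$. Theorem 1 is global and holds in a standard model, but it needs a sufficiently large probing weight.

**Risk without Convergence.** Theorem 1 suggests that persistent motion can reduce overspecialization. We have not proved that its periodic orbit attracts the stochastic iterates, and their long-run risk remains to be determined.

**Richer Models.** Our classification covers scalar linear scores and rules that depend on a query only through these scores. Multiclass outputs and nonlinear parametrizations are not treated.

## Appendix A. Probing a Market Leader

**Notation.** In all appendices we write (1) as $\Theta^{t+1}=\Theta^t+\eta_t(F(\Theta^t)+v^t)$, with $\mathbb E[v^t\mid\mathcal F_t]=0$. The conditional second moment of $v^t$ is at most $C(1+\|\Theta^t\|^2)$. Hence, almost surely on the event that the iterates are bounded, $\sum_t\eta_tv^t$ converges and the step lengths tend to zero.

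In this appendix we translate so that $\theta^\star=0$, and put
$$\delta=\theta_1-\theta_2,\quad s=\theta_1+\theta_2,\quad a=\|\delta\|^2,\quad b=4+\|s\|^2,\quad c=\langle\delta,s\rangle,\quad Q=\sqrt{ab-c^2}.$$
Note that $Q\ge2\|\delta\|$. For $\delta\ne0$, let $h=\gamma+k\arctan(c/Q)$. Then $|h|<1/2$, and the hypotheses give $p>1$. Since $t+1/(4t)$ decreases on $(0,1/2)$,
$$t(p-t)\ge1/4\quad\text{for all }t\in[h_0,1/2).\tag{3}$$

### A.1 Drift and stationary points

**Lemma 1.** *For $\delta\ne0$, the drift is*
$$\dot\delta=\Big(\frac{kQ}a-\frac12-p\Big)\delta+hs,\qquad\dot s=(h-p)\delta+\Big(\frac{kQ}b-\frac12\Big)s.\tag{4}$$
*For $\delta=0$, we have $\dot s=-s/2$.*

*Proof.* Let $r_i=\xi-\langle x,\theta_i\rangle$. For $\delta\neq0$, ties have probability zero. The non-probing part of the drift is therefore $-\nabla f$, where
$$f=\frac\tau2\sum_i\alpha_i\mathbb Er_i^2+\frac{1-\tau}2\,\mathbb E\min(r_1^2,r_2^2).$$
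Use $2\min(r_1^2,r_2^2)=r_1^2+r_2^2-|(r_2-r_1)(r_2+r_1)|$. The two factors are centered and jointly Gaussian, with variances $a,b$ and covariance $-c$. The classical formula for their absolute product moment gives $\frac2\pi H$, where $H=Q+c\arctan(c/Q)$. Thus
$$f=\text{const}+\tfrac12\big(\tfrac12-\gamma\big)\|\theta_1\|^2+\tfrac12\big(\tfrac12+\gamma\big)\|\theta_2\|^2-\tfrac k2H.$$
We have $\partial_aH=Q/(2a)$, $\partial_bH=Q/(2b)$ and $\partial_cH=\arctan(c/Q)$. Differentiating and adding $-p\delta$ to $\dot\theta_1$ gives (4). If $\delta=0$, the two drifts sum to $-\theta_1=-s/2$ however the users split. ∎

Let $T=kQ/a+kQ/b-1-p$ be the trace of the coefficient matrix in (4). Let $S_1$ be the set of zeros of $F$ with $\delta\ne0$, and let $S=S_1\cup\{0\}$.

**Lemma 2.** *The set $S_1$ is compact, and on it $T>0$ and $\|\theta_2\|>k$. Near each point outside $S$, some linear functional of $F$ is bounded below by a positive constant. In particular, $S$ contains the stationary set.*

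*Proof.* Since $h\ne p$, the second equation of (4) forces $\delta$ and $s$ to be parallel on $S_1$. Write $r=\|\delta\|$ and $s=-w\delta/r$. Then $Q=2r$, $b=4+w^2$ and $h=h(w)=\gamma-k\arctan(w/2)$. Stationarity reads
$$\big(\tfrac12+p\big)r+hw=2k,\qquad\Big(\frac12-\frac{2kr}b\Big)w=(p-h)r.\tag{5}$$
The first equation gives $r\le2k+|w|/2$, so $2kr/b\le k^2+k/4<1/4$. The second then gives
$$2(p-h)r<w<4(p-h)r.\tag{6}$$

Let $\psi(w)=(\frac12+h(w))w$, so that $\psi'=\frac12+h-2kw/b$. Eliminating $pr$ from (5) yields
$$\psi(w)+r\psi'(w)=2k.\tag{7}$$
Now $\psi''=-16k/b^2<0$ and $\psi'(+\infty)=\tau\alpha_2>0$, so $\psi'>0$. Hence $\psi(w)<2k<\psi(4k)$, where the last inequality is $h_0>0$. It follows that $w<4k$ and $h>h_0$. By (5), (6) and (3),
$$T=\frac{hw}r+\frac{2kr}b-\frac12>2h(p-h)-\frac12\ge0.$$

Since $\psi(w)<w$ and $\psi'(w)<1$, equation (7) gives $\|\theta_2\|=(w+r)/2>k$. Together with (6) and $w<4k$, this bounds $r$ above and away from zero. So $S_1$ is compact.

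The last claim follows from continuity of $F$ where $\delta\ne0$. At a point with $\delta=0$ and $s\ne0$, the component $\dot s$ is continuous and equals $-s/2$. ∎

### A.2 Escape from unstable sets

**Lemma 3.** *Let $U$ be a bounded Borel set and $c_1>0$. Suppose that, whenever $\Theta^t\in U$, the noise has conditional covariance at least $c_1I$ and uniformly bounded conditional fourth moment. Let $D$ be a vector-valued polynomial of degree at most two, with derivative $D'$. Suppose a measurable unit vector field $n$ on $U$ satisfies*
$$\langle n,D\rangle=\|D\|,\qquad\langle n,D'F\rangle\ge c_1\|D\|,\qquad\|D'^\top n\|\ge c_1.$$
*Then almost surely $\Theta^t\notin U$ infinitely often.*

*Proof.* Put $Y_t=\langle n(\Theta^t),D'(\Theta^t)v^t\rangle$ if $\Theta^t\in U$, and let $Y_t$ be an independent random sign otherwise. These are martingale differences with conditional variances bounded below and conditional fourth moments bounded above. Write $D_t=D(\Theta^t)$. If $\Theta^t\in U$, Taylor expansion gives
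$$\|D_{t+1}\|\ge\langle n(\Theta^t),D_{t+1}\rangle\ge(1+c_1\eta_t)\|D_t\|+\eta_tY_t-\eta_t^2R_t,$$
where $R_t\ge0$ has bounded conditional mean. Set $R_t=0$ if $\Theta^t\notin U$. Both $\sum\eta_tY_t$ and $\sum\eta_t^2R_t$ converge almost surely.

Let $E_t$ be the event that $\Theta^j\in U$ for all $j\ge t$. On $E_t$ the sequence $D_j$ is bounded, so $\sum_j\eta_j\|D_j\|<\infty$ and $\liminf_j\|D_j\|=0$. Summing the displayed inequality along a subsequence on which $D_j\to0$ gives
$$\sum_{j\ge t}\eta_jY_j\le\sum_{j\ge t}\eta_j^2R_j\quad\text{on }E_t.\tag{8}$$

Let $\sigma_t^2=\sum_{j\ge t}\eta_j^2$ and $W=\sigma_t^{-1}\sum_{j\ge t}\eta_jY_j$, and condition on $\mathcal F_t$. Then $W$ has mean zero, variance bounded below, and, by Burkholder's inequality, bounded fourth moment. Hölder's inequality bounds $\mathbb EW_+=\frac12\mathbb E|W|$ below. The Paley–Zygmund inequality then gives $\Pr[W\ge c_2\mid\mathcal F_t]\ge c_2$ for a constant $c_2>0$.

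By Markov's inequality, the right side of (8) reaches $c_2\sigma_t$ with conditional probability $O(\sigma_t)$. Hence $\Pr[E_t\mid\mathcal F_t]\le1-c_2/2$ for large $t$. Since $E_{t_0}\subset E_t$ for $t\ge t_0$, Lévy's zero–one law shows that every $E_{t_0}$ is null. ∎

### A.3 Proof of Theorem 1

*Boundedness.* Because $t(\xi-t)\le\xi^2/4$, the non-probing drift of learner $i$ has inner product at most $-\tau\alpha_i\|\theta_i\|^2+1/4$ with $\theta_i$. Also $-p\langle\theta_1,\delta\rangle\le p\|\theta_2\|^2/4$. Therefore
$$\Lambda=\tau\alpha_2\|\theta_1\|^2+p\|\theta_2\|^2$$
satisfies $\langle\nabla\Lambda,F\rangle\le0$ whenever $\Lambda\ge\Lambda_0$, for some $\Lambda_0$.

Choose a smooth nondecreasing $g$ that equals $1$ on $[0,\Lambda_0]$ and eventually has slope one. Then $W=g\circ\Lambda$ has bounded Hessian and dominates a multiple of $1+\|\Theta\|^2$. It follows that
$$\mathbb E[W(\Theta^{t+1})\mid\mathcal F_t]\le(1+C\eta_t^2)W(\Theta^t).$$
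By supermartingale convergence, the iterates are almost surely bounded.

*Escape.* The label noise of loyal users alone contributes covariance $\tau\alpha_iI$ to learner $i$. By the law of total variance, $\operatorname{Cov}(v^t\mid\mathcal F_t)\succeq\tau\min_i\alpha_i\,I$. Fourth moments are bounded on bounded sets. We apply Lemma 3 twice.

- On a small ball $U_0$ around $0$, take $D=\delta$ and $n=\delta/\|\delta\|$. By (4),
$$\langle n,\dot\delta\rangle\ge2k-\big(\tfrac12+p\big)\|\delta\|-\|s\|/2\ge k.$$
Where $\delta=0$, take a fixed unit vector with its sign chosen so that $\langle n,\dot\delta\rangle\ge0$.

- On a small neighborhood $U_1$ of $S_1$, take $D=\delta\wedge s$. By (4), $D'F=TD$. By Lemma 2, $T$ and $\|\delta\|$ are bounded below by positive constants on $U_1$. Let $e\perp\delta$ be the unit vector along the component of $s$ orthogonal to $\delta$. If that component vanishes, choose any unit $e\perp\delta$ measurably, which is possible since $d\ge2$. Put $n=(\delta/\|\delta\|)\wedge e$. Then $\langle n,D\rangle=\|D\|$, and moving $s$ in direction $e$ changes $D$ at rate $\|\delta\|n$.

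Choose $U_0$ and $U_1$ at positive distance from each other. Since step lengths vanish, iterates that eventually stay in $U_0\cup U_1$ eventually stay in one of them. This has probability zero. So $\operatorname{dist}(\Theta^t,S)\ge c_0$ infinitely often, for a constant $c_0>0$.

A limit of the iterates would therefore lie outside $S$. By Lemma 2, $\sum\eta_t=\infty$ and the convergence of $\sum\eta_tv^t$, some linear functional of $\Theta^t$ would then tend to infinity. This contradiction proves part 1.

*The periodic orbit.* We now regard $(\omega,h)\in[0,\frac12]\times[h_0,\gamma]$ as unknowns, and put
$$P=\tfrac12+p+\omega,\qquad\beta=P^2/k^2+\omega^2/h^2.$$
We have $hP>1/4$ and $0<P/\beta\le k^2/P<1/2$. Hence the map
$$(\omega,h)\mapsto\Big(\frac12-\frac P\beta,\ \gamma-k\arctan\frac{\omega k}{hP}\Big)$$
sends the rectangle into itself. By Brouwer's theorem it has a fixed point, and there $\omega<1/2$. Define $a>0$ by
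$$\frac4a=\beta-\frac{p-h}h\ \ge\ P^2(k^{-2}-4)>0.$$

Choose $\delta,s$ with
$$\|\delta\|^2=a,\qquad\langle\delta,s\rangle=-\omega a/h,\qquad\|s\|^2=(p-h)a/h.$$
This Gram matrix is positive definite, since $h(p-h)\ge1/4>\omega^2$. For these vectors $b=\beta a$ and $Q=aP/k$, and the fixed-point equations turn (4) into
$$\dot\delta=\omega\delta+hs,\qquad\dot s=-(p-h)\delta-\omega s.$$
The chosen Gram matrix is constant under this linear flow, so its solution solves (4) for all time. The eigenvalues are $\pm i\sqrt{h(p-h)-\omega^2}$, so the solution is periodic and nonconstant. Finally,
$$\|\theta_1\|^2+\|\theta_2\|^2=\frac{pa}{2h}\le\frac{2k^2}{(1-4k^2)h_0p}\le\frac{4k^2}{h_0p}.$$
The bound at stationary points is in Lemma 2. ∎

## Appendix B. Convergence of Reciprocal Rules

*Proof of Theorem 2.* Let $\varphi=\nabla\Psi$, and define
$$\mathcal L(\Theta)=\mathbb E\big[\tau\ell(u_\pi,y)+(1-\tau)\min_i\ell(u_i,y)+\Psi(u)\big].$$
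Bounding the minimum at $\Theta+\Delta$ by the loss of the learner selected at $\Theta$ gives
$$\mathcal L(\Theta+\Delta)\le\mathcal L(\Theta)-\langle F(\Theta),\Delta\rangle+C\|\Delta\|^2.$$

Stop the iterates at their first exit time $t_R$ from the ball of radius $R$. The stopped process is bounded in $L^2$, and $\mathcal L\ge-C(1+\|\Theta\|^2)$. Summing the inequality gives $\mathbb E\sum_{t<t_R}\eta_t\|F(\Theta^t)\|^2<\infty$. Thus $\sum_t\eta_t\|F(\Theta^t)\|^2<\infty$ almost surely on the event of boundedness.

Let $B$ be an open ball with rational center and radius on which $\inf\|F\|>0$. On the same event, $\sum_t\eta_t\mathbf 1\{\Theta^t\in B\}<\infty$. A step from $B$ has conditional mean length $O(\eta_t)$, so the total length of the steps taken from $B$ is almost surely finite. If $B$ contained a limit point, the iterates would eventually remain in $B$, contradicting $\sum\eta_t=\infty$. Every nonstationary point lies in one of these countably many balls. ∎

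## Appendix C. Universality of Non-Reciprocal Rules

**Notation.** Write $\varphi(u)=\chi(q)$, where $\chi_i(q)=p_i(q_i-A_i(q))$. Each $A_i$ is $1$-Lipschitz in the sup norm, and
$$\chi_i(q)\ge\chi_i(q')\quad\text{whenever }i\text{ maximizes }q_i-q_i'.\tag{9}$$
Where it exists, the Jacobian $L=D\chi(q)$ has nonpositive off-diagonal entries and zero row sums. It is unchanged by translating $q$ along $\mathbf 1$.

We identify $\mathbb R^{m\times d}$ with $\mathbb R^m\otimes\mathbb R^d$, so that $c\otimes v=cv^\top$. A matrix is *stable* if all its eigenvalues have positive real part. It is *critical* if zero is an algebraically simple eigenvalue and all the others have positive real part.

We first work with *offset markets*. These are finite, compactly supported measures $\nu$ on tuples $(o,x,y,\pi)$, with scores $u=o+\Theta x$. The drift $F_\nu$ is given by (2), integrated against $\nu$, and is linear in $\nu$. Offsets are removed in Section C.3.

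**Lemma 4.** *For measures supported in a fixed compact set, with the weak topology, $(\Theta,\nu)\mapsto F_\nu(\Theta)$ is continuous at every pair for which $\nu$-almost every user has a unique best learner.*

*Proof.* The integrand in (2) is locally bounded, and jointly continuous in $\Theta$ and the user wherever the best learner is unique. Apply the portmanteau theorem to the product of $\nu$ with the point mass at $\Theta$. ∎

### C.1 Vector fields generated by users

A *channel* is a vector $c=e_i-e_j$ with $i\ne j$. For squared loss, $c=e_i+e_j$ with $i\ne j$ is also a channel. A *bulk matrix* is a matrix
$$M=\operatorname{diag}\big(a_i\mu'(u_i)\big)+D\varphi(u),\qquad a=\tau\alpha+(1-\tau)e_{\arg\max_iu_i},$$
where $\alpha$ is a probability vector, $u$ has distinct coordinates, and $\varphi$ is differentiable at $u$.

Let $\mathcal C$ be the convex cone generated by the bulk matrices and the matrices $-cc^\top$ for channels $c$. A *circuit* is a vector field given by finite sums
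$$G(\xi)=-\sum_j(M_j\otimes X_j)\xi+\sum_r(c_r\otimes v_r)\,g_r(\langle c_r\otimes v_r,\xi\rangle),$$
where $M_j\in\mathcal C$, $X_j\succeq0$, each $c_r$ is a channel, and each $g_r$ is continuous and nondecreasing.

**Lemma 5.** *For every circuit $G$ and compact set $K'$, there are offset markets $\nu_\sigma$ such that $\sigma^{-1}F_{\nu_\sigma}(\sigma\xi)\to G(\xi)$ uniformly on $K'$ as $\sigma\downarrow0$.*

*Proof.* By linearity, it suffices to treat $-(M\otimes vv^\top)\xi$ for a bulk matrix $M$, and a single nonlinear term. The generators $-cc^\top$ are covered by nonlinear terms with linear $g$.

*Bulk users.* Use offset $u$, preferences $\pi\sim\alpha$, and features $\pm v$ with mass $1/2$ each. The label is $\max_iu_i$ for squared loss and $1$ for logistic loss. For small $\sigma$, the best learner is $\arg\max_iu_i$, so learner $i$ receives the fraction $a_i$ of each group. The constant terms of the two groups cancel, leaving the drift $-\sigma M\xi vv^\top+o(\sigma)$.

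*Marginal users.* Relabel so that $c=e_1\mp e_2$. Use the label $y=\mu(0)+\frac12$ and preference $\pi=2$. Let
$$o=(0,0,-1,\dots,-1)\ \text{ if }c=e_1-e_2,\qquad o=(0,1,-1,\dots,-1)\ \text{ if }c=e_1+e_2.$$
At the scores $o$, learners 1 and 2 tie and beat all the others. Take two groups with features $\pm v$, offsets $o-\sigma\vartheta e_1$, and measures $\sigma\omega_\pm(d\vartheta)$. Here $\omega_\pm$ are atomless, compactly supported and of equal mass.

Put $t=\langle c\otimes v,\xi\rangle$. For small $\sigma$, a quality-driven user in group $\pm$ selects learner 1 if $\vartheta<\pm t$, and learner 2 if $\vartheta>\pm t$. If everyone selected learner 2, the contributions of the two groups, including probing, would cancel up to $O(\sigma^2)$. A switch from learner 2 to learner 1 changes the update direction by $\pm\frac12c\otimes v+O(\sigma)$. The scaled drift therefore tends to
$$\tfrac{1-\tau}2\big[\omega_+((-\infty,t))-\omega_-((-\infty,-t))\big]\,c\otimes v.$$

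Let $[-l,l]$ contain the range of $t$. On this interval, take $\omega_+=\frac2{1-\tau}\,dg$ and $\omega_-=0$. Mass of $\omega_+$ or $\omega_-$ to the left of the interval adds or subtracts any desired constant. Mass to the right has no effect and can equalize the totals. So the limit can be made equal to $g(t)\,c\otimes v$. ∎

### C.2 From asymmetry to arbitrary flows

**Lemma 6.** *If $\varphi$ is not reciprocal, there are a channel $c$, a number $\lambda>0$, and a critical operator $A$ on $\mathbb R^m\otimes\mathbb R^2$ such that:*

1. *$-A-\lambda\,cc^\top\otimes I$ is a circuit;*
2. *for right and left null vectors $r,l$ of $A$, the map $v\mapsto(\langle c\otimes v,r\rangle,\langle c\otimes v,l\rangle)$ is a bijection of $\mathbb R^2$.*

*Proof.* Call $M$ *tunable* for $c$ if $M$ is stable, $g=c^\top M^{-1}c>0$, and $M-cc^\top/g$ is critical. The last matrix always annihilates $M^{-1}c$. By continuity of eigenvalues, tunability is therefore an open condition.

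**Step 1: some bulk matrix is tunable.** Take $\alpha$ uniform and any admissible $u$. The matrix $B=\operatorname{diag}(a)+L$ is strictly row diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. So $B$ is stable, and $e^{-tB}$ and $B^{-1}$ are entrywise nonnegative.

*Squared loss.* Take $M=B$ and $c=e_1+e_2$. For $\operatorname{Re}z\ge0$, let
$$g(z)=c^\top(zI+M)^{-1}c=\int_0^\infty e^{-zt}\,c^\top e^{-tM}c\,dt.$$
The function $c^\top e^{-tM}c$ is continuous, nonnegative and positive at $0$. Hence $g(0)>0$, $g'(0)<0$, and $\operatorname{Re}g(z)<g(0)$ for $z\ne0$. Tunability follows from
$$\det\big(zI+M-cc^\top/g(0)\big)=\det(zI+M)\,\big(1-g(z)/g(0)\big).$$

*Logistic loss.* Let $R=B^{-1}$. If $i$ maximizes the column $Re_j$, then $(BRe_j)_i>0$, which forces $i=j$. So $R_{jj}>R_{ij}$ for $i\ne j$. Call the learners with the largest and smallest predictions 1 and 2, in some order. Since $(R_{11}-R_{12})+(R_{22}-R_{21})>0$, we can choose the order so that $R_{11}>R_{12}$.

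Translate $q$ along $\mathbf 1$ so that $q_1\to1$ if learner 1 is the largest, and $q_1\to0$ otherwise. This does not change $B$. The slopes $s_i=q_i(1-q_i)$ satisfy $s_1\to0$, while the others have positive limits. The bulk matrix $M=B\operatorname{diag}(s)$ is similar to the diagonally dominant matrix $\operatorname{diag}(s)B$, so it is stable. For $c=e_1-e_2$,
$$g=\frac{R_{11}-R_{12}}{s_1}+\frac{R_{22}-R_{21}}{s_2}\longrightarrow+\infty.$$
Thus $M-cc^\top/g$ tends to a matrix whose first column is zero. Its complementary principal block is stable by the same dominance argument, so the limit is critical. Since $M-cc^\top/g$ is singular, it is critical for small $s_1$.

**Step 2: an asymmetric tunable matrix in the interior.** The span of $\mathcal C$ contains all symmetric matrices. To see this, note that it contains every $(e_i-e_j)(e_i-e_j)^\top$, so it suffices to obtain the diagonal matrices. Varying $\alpha$ gives
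$$\mu'(u_i)e_ie_i^\top-\mu'(u_j)e_je_j^\top.$$
For squared loss, the two channels on $\{i,j\}$ also give $e_ie_i^\top+e_je_j^\top$. For logistic loss, use two points $u$ with different ratios $\mu'(u_i)/\mu'(u_j)$.

Since $\varphi$ is not reciprocal, some bulk matrix is asymmetric. The symmetric matrices thus form a proper subspace of the span of $\mathcal C$. By Step 1 and openness, there is an asymmetric tunable $M$ in the relative interior of $\mathcal C$. In particular, $M+E\in\mathcal C$ for all small symmetric $E$. Put $P=M^{-1}$.

**Step 3: two perturbations that do not commute.** We claim that some symmetric $E_1,E_2$ satisfy
$$\Delta:=c^\top P(E_1PE_2-E_2PE_1)Pc\ne0.$$
If not, taking $E_1=vv^\top$ and $E_2=ww^\top$ gives the polynomial identity
$$(c^\top Pv)(v^\top Pw)(w^\top Pc)=(c^\top Pw)(w^\top Pv)(v^\top Pc).$$
The bilinear form $v^\top Pw$ has rank $m\ge2$, so it is irreducible. By unique factorization, it is a constant multiple of $w^\top Pv$. Setting $v=w=c$ shows that the constant is $1$. Then $M$ is symmetric, a contradiction.

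**Step 4: the operator.** Let $f_1,f_2$ be the standard basis of $\mathbb R^2$, and put
$$X=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Y=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad N=M\otimes I+t(E_1\otimes X+E_2\otimes Y).$$
Define
$$\Gamma_{ij}=\langle c\otimes f_i,N^{-1}(c\otimes f_j)\rangle,\qquad A=N-\Gamma_{11}^{-1}\,cc^\top\otimes f_1f_1^\top.$$
Then $A$ has right null vector $r=N^{-1}(c\otimes f_1)$ and left null vector $l=N^{-\top}(c\otimes f_1)$. At $t=0$, we have $A=(M-cc^\top/g)\oplus M$. So for small $t$, $A$ is critical and $\Gamma_{11}>0$.

In the Neumann series for $N^{-1}$, the first terms that contribute asymmetrically to $\Gamma$ involve $XY=-YX$. They give
$$\Gamma_{12}-\Gamma_{21}=2t^2\Delta+O(t^3).$$
The two functionals in part 2 have coefficient vectors $(\Gamma_{11},\Gamma_{21})$ and $(\Gamma_{11},\Gamma_{12})$. These are independent for small $t\ne0$.

Finally, with $M'=M+\lambda cc^\top$,
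$$N+\lambda cc^\top\otimes I=\frac14\sum_\pm\Big[(M'\pm2tE_1)\otimes(I\pm X)+(M'\pm2tE_2)\otimes(I\pm Y)\Big].$$
For small $t$ and $\lambda$, the left factors lie in $\mathcal C$, and the right factors are positive semidefinite. Since also $-\Gamma_{11}^{-1}cc^\top\in\mathcal C$, part 1 follows. ∎

**Lemma 7.** *Suppose $\varphi$ is not reciprocal, and let $V,\varepsilon$ be as in Definition 3. There are a circuit $G$ on $\mathbb R^m\otimes\mathbb R^{2n}$, a compact convex set $K'$ with nonempty interior, a linear map $W^\top$ taking $K'$ onto the unit ball, and $\rho>0$, such that $G$ points into $K'$ and*
$$\|\rho^{-1}W^\top G(\xi)-V(W^\top\xi)\|<\varepsilon\quad\text{on }K'.$$

*Proof.* Shrink $\varepsilon$ so that $\langle V(z),z\rangle<-\varepsilon$ on the unit sphere. Let $\mathbf A$ be the direct sum of $n$ copies of $A$, acting on disjoint pairs of features. Since zero is a simple eigenvalue of $A$, we may normalize $\langle l,r\rangle=1$. Let $U$ and $W$ have the copies of $r$ and $l$ as their columns. Then
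$$\mathbf AU=0,\qquad W^\top\mathbf A=0,\qquad W^\top U=I,$$
and $\mathbf A$ is stable on $\ker W^\top$.

By the Stone–Weierstrass theorem, $V$ is within $\varepsilon/3$ on the unit ball of a finite sum $\sum_jb_j\cos(\langle a_j,z\rangle+\beta_j)$, with $a_j,b_j\in\mathbb R^n$. By Lemma 6(2), applied in each copy, there are $v_j\in\mathbb R^{2n}$ with
$$U^\top(c\otimes v_j)=a_j,\qquad W^\top(c\otimes v_j)=b_j.$$
Define
$$G(\xi)=-\mathbf A\xi+\rho\sum_j(c\otimes v_j)\cos(\langle c\otimes v_j,\xi\rangle+\beta_j).$$

For small $\rho$, this field is the sum of three circuits:

- $-\mathbf A-\lambda cc^\top\otimes I$;
- $cc^\top\otimes(\lambda I-\rho\sum_jv_jv_j^\top)$, whose right factor is positive semidefinite;
- the nonlinear terms along $c\otimes v_j$ with the nondecreasing functions $g_j(t)=\rho(t+\cos(t+\beta_j))$.

Write $\xi=Uz+\zeta$, with $z=W^\top\xi$ and $\zeta\in\ker W^\top$. In these coordinates, $G$ is
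$$\dot z=\rho\sum_jb_j\cos\big(\langle a_j,z\rangle+\langle c\otimes v_j,\zeta\rangle+\beta_j\big),\qquad\dot\zeta=-\mathbf A\zeta+O(\rho).$$
Choose a positive definite quadratic form $\Lambda$ on $\ker W^\top$ with $\langle\nabla\Lambda(\zeta),\mathbf A\zeta\rangle\ge\|\zeta\|^2$. Let
$$K'=\{\|z\|^2\le1,\ \Lambda(\zeta)\le\iota\}.$$
For small $\iota$, chosen independently of $\rho$, we have $\|\dot z/\rho-V(z)\|<\varepsilon$ on $K'$. In particular, $\|z\|^2$ strictly decreases where $\|z\|=1$. For $\rho$ small enough, $\Lambda$ strictly decreases where $\Lambda=\iota$. ∎

### C.3 Removing the offsets

We obtain offsets from extra features whose weights are held in place by *anchor* users.

**Lemma 8.** *There is a nonempty open set $O\subset\mathbb R^m$ with the following property. For each $u^\circ\in O$, there is a finitely supported market with the single feature $x=1$ whose drift points into the box*
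$$\{u:\|\mu(u)-\mu(u^\circ)\|_\infty\le r\}$$
*for all small $r>0$. On these boxes, every user has a unique best learner.*

*Proof.* Give mass $\omega_{iy}$ to users with preference $i$ and label $y\in\{0,1\}$. Let $\Omega$ be the set of $q\in(0,1)^m$ whose unique largest coordinate is $q_1$ and whose unique smallest coordinate is $q_2$. On $\Omega$, quality-driven users with label $y$ select $j(y)$, where $j(1)=1$ and $j(0)=2$. Define
$$f_{iy}(q)=\tau(y-q_i)e_i+(1-\tau)(y-q_{j(y)})e_{j(y)}.$$
The drift on $\Omega$ is $\sum_{i,y}\omega_{iy}f_{iy}(q)-\chi(q)$. Its $i$th coordinate has the form
$$b_i-a_iq_i-\chi_i(q),\tag{10}$$
where $a_i$ is the mass that learner $i$ receives and $b_i$ is the part of it with label $1$.

When all $a_i>0$, expression (10) has a unique zero in $\mathbb R^m$, which depends continuously on $\omega$. Indeed, the map with coordinates $(b_i+p_iA_i(q))/(a_i+p_i)$ is a contraction in the sup norm. By (9), this zero satisfies $q_i\le b_i/a_i$ at each maximizing index, and $q_i\ge b_i/a_i$ at each minimizing index.

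We now find a zero in $\Omega$. Give each preference class mass $1/m$. Let the fraction with label $1$ be $1$ in class 1, $0$ in class 2, and $t\in[0,1]$ in every other class. The ratios $b_i/a_i$ are then $1$, $0$ and $t$ respectively. The zero $q(t)$ lies in $[0,1]^m$. It is not a constant vector, because $\chi$ vanishes on constant vectors. By the intermediate value theorem, some $t$ satisfies
$$t=\tfrac12\big(\max_iq_i(t)+\min_iq_i(t)\big).$$
For this $t$, only index 1 can be maximizing and only index 2 can be minimizing. Perturb $\omega$ slightly so that all masses are positive. The ordering persists and $0<b_i<a_i$, so the new zero $q$ lies in $\Omega$.

The vectors $f_{iy}(q)$ affinely span $\mathbb R^m$. Indeed, suppose $\langle w,f_{iy}(q)\rangle$ is constant. Then $w_iq_i$ and $w_i(1-q_i)$ do not depend on $i$. So $w$ is a constant vector, and $w=0$ because $q$ is not constant.

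Hence $\chi(q)$ lies in the interior of the convex hull of the $f_{iy}(q)$. This remains true for all $q^\circ$ near $q$. Each such $q^\circ$ is therefore a zero of the drift for some positive masses. On the face $q_i=q_i^\circ+r$ of the box, (9) bounds (10) above by $-a_ir$. The opposite face is symmetric. ∎

### C.4 Proof of Theorem 3

Take $G,K',W,\rho$ from Lemma 7. By Lemma 5, we can fix a small $\sigma$ and an offset market $\nu=\nu_\sigma$ such that $\xi\mapsto\sigma^{-1}F_\nu(\sigma\xi)$ satisfies the same strict inequalities on $K'$ as $G$.

Choose an invertible $m\times m$ matrix $U^\circ$ whose columns lie in $O$. We use features in $\mathbb R^m\times\mathbb R^{2n}$ and write $\Theta=(\Theta^a,\Theta^w)$. The population has two parts.

- For each $j\in[m]$, include the anchor market for the $j$th column of $U^\circ$, with feature $(e_j,0)$.
- Include $\kappa\nu$ for a small $\kappa>0$, replacing each pair $(o,x)$ by the feature $((U^\circ)^{-1}o,\,x)$.

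When $\Theta^a=U^\circ$, the second part has exactly the scores $o+\Theta^wx$. Let $\mathcal B$ be the product of the boxes from Lemma 8 around the columns of $U^\circ$, and set
$$K=\mathcal B\times\sigma K',\qquad\Phi\Theta=\sigma^{-1}W^\top\Theta^w.$$

If the boxes are small, ties have probability zero throughout $K$. Anchor and bulk users have unique best learners. For a marginal user, only the two learners of its channel compete. Their tie is an affine equation in the atomless variable $\vartheta$, with slope close to $-\sigma$.

Anchors contribute nothing to the drift of $\Theta^w$. That drift is $\kappa$ times a function that is continuous on $K$ by Lemma 4, and that equals $F_\nu(\Theta^w)$ when $\Theta^a=U^\circ$. Shrink the boxes so that the strict inequalities for $\Theta^w$ hold on all of $K$. Then take $\kappa$ so small that the anchors still make the drift of $\Theta^a$ point into $\mathcal B$. Normalizing the total mass only changes the speed.

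It remains to make the market regular. Approximate it weakly by finitely many atoms with distinct covariates. Replace each atom by a smooth bump, in $(x,y)$ for squared loss and in $x$ for logistic loss, so that the covariate supports are disjoint. Then $\pi$ is a function of $x$. By Lemma 4 and compactness of $K$, a fine enough approximation preserves all the strict inequalities.

In a regular market, ties have probability zero whenever the learners have distinct parameters. This holds near $K$, because $U^\circ$ has distinct rows and the boxes are small. So $F$ is continuous near $K$. ∎

### C.5 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* This is a standard tracking argument; see [19]. By compactness, there is $\iota\in(0,1)$ with the following two properties. First, on the $2\iota$-neighborhood of $K$, the drift is continuous and condition 2 of Definition 3 holds with $2\varepsilon$. Second, for each function $G_j$ defining $K$,
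$$\langle\nabla G_j(\Theta),F(\Theta+N)\rangle\le-\iota\quad\text{if }\Theta\in K,\ G_j(\Theta)\ge-\iota,\ \|N\|\le\iota.$$
By Taylor's theorem, there is $\bar\eta>0$ such that $\Theta+\eta F(\Theta+N)\in K$ whenever $\Theta\in K$, $\|N\|\le\iota$ and $0\le\eta\le\bar\eta$.

We may assume $\sup_t\eta_t\le\bar\eta$, since otherwise the claim is vacuous for $C\ge\bar\eta^{-2}$. Let
$$N_t=\sum_{s<t}\eta_sv^s\,\mathbf 1\{\operatorname{dist}(\Theta^s,K)\le1\}.$$
By Doob's inequality, $\sup_t\|N_t\|\le\iota$ with probability at least $1-C\sum\eta_t^2$. On this event, induction shows that $\tilde\Theta^t=\Theta^t-N_t$ stays in $K$ and satisfies
$$\tilde\Theta^{t+1}=\tilde\Theta^t+\eta_tF(\tilde\Theta^t+N_t).$$

Thus $\Phi\tilde\Theta^t$ is an Euler scheme for $V$, with steps $\rho\eta_t$ and velocity error at most $2\varepsilon+\operatorname{Lip}(V)\|\Phi\|\iota$. Grönwall's inequality bounds the error on every window by $C_{V,H}(\varepsilon+\|\Phi\|\iota+\rho\bar\eta)$. Choose $\varepsilon$, then $\iota$, then $\bar\eta$ small enough to make this at most $\delta$. ∎

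*Proof of Corollary 1.* Reciprocal rules are safe by Theorem 2, and the others are universal by Theorem 3.

A universal rule is not safe. Take $n=2$, and let $V$ be a Lipschitz extension of
$$V(z)=\big(\tfrac14-\|z\|^2\big)z+(-z_2,z_1)$$
from the unit disc. Apply Proposition 1 with $H=10$, $\delta=0.01$, $\varepsilon<0.1$, $\|\Phi\Theta^0\|\in(0.4,0.6)$ and small $\sum\eta_t^2$. On this range of radii, the flow contracts toward radius $1/2$ at rate at least $0.36$. Cut time into windows of rescaled length between $9$ and $10$. By induction, with positive probability $\|\Phi\Theta^t\|\in[0.39,0.61]$ for all $t$. Since $\|V(z)\|\ge\|z\|>2\varepsilon$ there, the drift is continuous and nonzero at every limit point of this bounded trajectory.

It remains to check the table.

- *Averaging.* The off-diagonal Jacobian entries are $-p_{ij}$.
- *One probing learner.* The Jacobian has at most one nonzero row. Symmetry and zero row sums force it to vanish, so $\varphi=0$.
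- *Median.* Suppose $p_i>0$. On an open set where the scores are distinct and learner $i$ is the largest, $\varphi_i$ depends on a middle learner's score, while no other $\varphi_j$ depends on $u_i$.
- *Logistic loss.* Reciprocity means $L_{ij}\,q_j(1-q_j)=L_{ji}\,q_i(1-q_i)$ almost everywhere. Along almost every line $q+t\mathbf 1$, the matrix $L$ is constant and the two quadratics in $t$ are not proportional. Hence $L_{ij}=0$ for $i\ne j$. The zero row sums give $L=0$, so $\varphi=0$. ∎
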